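\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Aenc}{A_{\mathrm{enc}}}
\newcommand{\Asep}{A_{\mathrm{sep}}}

\begin{document}

\title{One Pair Before the Kernel:\\
A Shorter Proof of Injective-Context Nonconstancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two lossless presentations of the same input can disagree about whether a
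local receiver and an attention receiver are equivalent. This is the
injective-context nonconstancy theorem of Rosario Freytes. Its original proof
separates the receivers by determining three kernel relations on the plane,
using two designated attention states. We prove the full statement from one
pair of inputs and one attention state. The argument inverts no attention map
and needs one hypothesis fewer. It also decides the comparison for every
two-token producer, and it applies to attention families that realize neither
of the relations used in the original proof.

We then shorten the proofs of two training results from the same paper.
Receiver separation in a PreNorm interface follows from one scalar coordinate.
For coupled producer--attention gradient flow, one differential identity gives
both convergence and the $t^{-1/2}$ rate, without a nullcline case analysis.
\end{abstract}

\noindent\textbf{Keywords:}
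deep learning externalism, receiver equivalence, attention, functional
dependency, learning dynamics.

\paragraph{Assistance disclosure.}
The text and proofs of this note were produced by a large language model.

\section{Introduction}
\label{sec:introduction}

Place two receivers at the first position of a two-token state. One reads the
token at that position. The other reads the same token together with an
attention output. Whether the second receiver distinguishes more inputs than
the first depends on how an upstream producer has distributed each input
between the tokens.

\citet{rosario2026architecture} makes this dependence the central result of a
theory of represented computation. The theorem titled \emph{Injective-context
nonconstancy} exhibits two injective producers such that the receivers are
equivalent after one and inequivalent after the other. We know of no proof of
it other than the original.

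That proof establishes inequivalence by finding out which equivalence
relations the receivers induce. Two relations, however, differ as soon as one
pair belongs to the first and not to the second. For the producer in question,
such a pair is
\[
\boxed{(0,0),\qquad(0,1).}
\]
The resulting proof has four sentences. The original is already elementary, so
the saving is modest in absolute terms. The deleted steps are nevertheless the
ones that tie the theorem to special parameter values: there are attention
families for which their conclusions are false and the pair still proves the
theorem.

Testing on pairs is a familiar idea. In relational databases, a functional
dependency fails when two rows agree in one attribute and differ in another,
and \citet{huhtala1999tane} express this through refinement of partitions.
For Transformers, \citet{nikolaou2025injective} separate a fixed pair of
prompts at one parameter setting and then use analyticity to obtain
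almost-sure injectivity. We apply the same elementary test to receiver
profiles. The framework, the producers and the training models below are all
due to \citet{rosario2026architecture}.

Part~\ref{part:static} proves the main theorem and records what else the test
decides. Part~\ref{part:training} treats the two training results and is not
needed for the main theorem. No proof in this note relies on a cited result.

\part{Receiver Equivalence from a Single Pair}
\label{part:static}

\section{Context-dependent receiver equivalence}
\label{sec:main}

\subsection{Profiles are sets of kernels}

For a map $f$ on a set $\Omega$, write
$\ker f=\{(x,x'):f(x)=f(x')\}$. The map is injective exactly when its kernel
is the diagonal $\Delta_\Omega$.

\begin{definition}[Profiles and effective architectures]
Let $A:\Omega\to X$ be a map, called a \emph{producer}. The \emph{profile} of
a nonempty family $\mathcal Q=(Q_\theta)_\theta$ of maps on $X$ is
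\[
\mathcal C_A(\mathcal Q)=\{\ker(Q_\theta A)\}_\theta .
\]
For two families labelled by $D=\{\loc,\att\}$, the set of \emph{effective
architectures} is
\[
\mathfrak A_D(A)
=\{\mathcal C_A(\mathcal Q_\loc),\ \mathcal C_A(\mathcal Q_\att)\}.
\]
It has one element if the profiles agree and two if they differ.
\end{definition}

For $\kappa:\Omega'\to\Omega$ we have
$\ker(QA\kappa)=(\kappa\times\kappa)^{-1}\ker(QA)$. Taking inverse images
therefore gives maps $\mathfrak A_D(A)\to\mathfrak A_D(A\kappa)$, which make
$\mathfrak A_D$ a presheaf on producers. In \citet{rosario2026architecture},
producers and receivers are arrows in a category of represented processes.
Their profiles depend only on the set maps that realize them, so nothing is
lost by working with those maps.

\subsection{One pair separates the receivers}

Let $\Omega=\R^2$ and $X=\R^2\times\R^2$, with elements $H=(h_1,h_2)$. The
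producers are
\[
\Aenc(u,v)=\bigl((u,v),(0,0)\bigr),
\qquad
\Asep(u,v)=\bigl((u,0),(0,v)\bigr).
\]
The local family has the single member $Q_\loc$, and the attention family has
members $Q_\theta$, where
\begin{equation}\label{eq:receivers}
Q_\loc(H)=h_1,
\qquad
Q_\theta(H)=\bigl(h_1,z_\theta(H)\bigr).
\end{equation}
Here $z_\theta$ is the output of one attention head at the first token. The
family contains the uniform state $\theta_\avg$, for which
$z_{\theta_\avg}(H)=(h_1+h_2)/2$. The original setting also includes a state
with $z_\theta=0$. We allow such a state and do not require it.

\begin{theorem}[Injective-context nonconstancy]
\label{thm:main}
The producers $\Aenc$ and $\Asep$ are injective, and
\[
\boxed{|\mathfrak A_D(\Aenc)|=1,\qquad|\mathfrak A_D(\Asep)|=2.}
\]
In particular, these fibers admit no label-compatible isomorphism, and
$\mathfrak A_D$ is not isomorphic to a constant presheaf, even when restricted
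to injective producers.
\end{theorem}

\begin{proof}
Under either producer the two tokens sum to the input, so both producers are
injective.

Under $\Aenc$ every receiver displays $h_1=(u,v)$, so both profiles are
$\{\Delta_\Omega\}$.

Under $\Asep$ the inputs $(0,0)$ and $(0,1)$ have the same first token and
different token averages, so the kernel at $\theta_\avg$ is not the local
kernel, and the profiles differ.

Sets of sizes one and two are not in bijection, which gives the remaining
claims.
\end{proof}

\subsection{What the proof omits}

The step for $\Aenc$ is the same as in \citet{rosario2026architecture}. The
arguments differ at $\Asep$, where the original does most of its work.

\begin{center}
\begin{tabular}{lll}
\toprule
Receiver after $\Asep$ & Original proof & Present proof\\
\midrule
Local & kernel determined on $\R^2$ & evaluated on one pair\\
Zero-value attention & kernel determined on $\R^2$ & not used\\
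Uniform attention & inverted on its image & evaluated on the same pair\\
\bottomrule
\end{tabular}
\end{center}

The original proof passes through the intermediate statement that the
attention profile contains both the local kernel and the diagonal.
Example~\ref{ex:fold} below shows that the profiles can differ when it
contains neither.

\section{What the pair test determines}
\label{sec:scope}

\subsection{The test decides every producer context}

The proof of Theorem~\ref{thm:main} exhibits two inputs and one parameter
state. Such a witness exists whenever the profiles differ.

\begin{proposition}[Exact criterion for receiver separation]
\label{prop:criterion}
Let $A=(A_1,A_2):\Omega\to X$ be a producer on any set $\Omega$, and take any
nonempty family of the form \eqref{eq:receivers}. Then $|\mathfrak A_D(A)|=2$
if and only if there are $x,x',\theta$ with
\begin{equation}\label{eq:witness}
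\boxed{A_1(x)=A_1(x'),\qquad z_\theta(A(x))\ne z_\theta(A(x')).}
\end{equation}
If the family contains $\theta_\avg$, the profiles agree exactly when $A_2$ is
a function of $A_1$. For injective $A$, this holds exactly when $A_1$ is
injective.
\end{proposition}

\begin{proof}
The local profile is $\{\ker A_1\}$, and
$\ker(Q_\theta A)\subseteq\ker A_1$ for every $\theta$. The profiles differ
exactly when one of these inclusions is strict, which is \eqref{eq:witness}.

Now let $A_1(x)=A_1(x')$. If $A_2(x)=A_2(x')$, no state separates the pair.
Otherwise $\theta_\avg$ separates it. This proves the second claim. For
injective $A$, such a pair has equal second tokens exactly when $x=x'$, which
proves the third.
\end{proof}

Receiver equivalence is thus a functional dependency of the second token on
the first, and \eqref{eq:witness} is the partition test of
\citet{huhtala1999tane} applied at each parameter state. The sufficiency of
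this dependency is already contained in the proposition on receiver-sufficient
family collapse of \citet{rosario2026architecture}. The pair test supplies its
necessity.

\subsection{The attention scores play no role}

At both test inputs the first token is zero. This makes uniform weights
unnecessary. The output of any softmax head on two tokens has the form
\begin{equation}\label{eq:head}
z(H)=b+W\bigl[(1-p(H))\,h_1+p(H)\,h_2\bigr],
\qquad 0<p(H)<1,
\end{equation}
where $W$ is the product of the output and value matrices and $b$ collects
their biases. Queries, keys and temperature enter only through $p$.

\begin{corollary}[Nonconstancy for arbitrary scores]
\label{cor:heads}
Theorem~\ref{thm:main} holds for every attention family that contains a head
\eqref{eq:head} whose matrix $W$ has a nonzero second column. The family need
not contain $\theta_\avg$.
\end{corollary}

\begin{proof}
The state $\theta_\avg$ was used only to separate $(0,0)$ from $(0,1)$ after
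$\Asep$. The given head outputs $b$ at the first input and
$b+pW(0,1)^\top$ at the second, with $p>0$. These outputs differ.
\end{proof}

\begin{example}[Separation without recovery of the input]
\label{ex:fold}
Take a family consisting of one head. Its query is the first coordinate of a
token and its key is the negative of the second coordinate. Let the
temperature be $1$, with $W=\operatorname{diag}(0,1)$ and $b=0$. On
$\Asep(u,v)$ the two scores are $0$ and $-uv$, so
\[
z(\Asep(u,v))=\Bigl(0,\ \frac{v}{1+e^{uv}}\Bigr).
\]
By Corollary~\ref{cor:heads}, the kernel of this receiver after $\Asep$ is not
the local kernel, and the conclusion of Theorem~\ref{thm:main} holds.

The kernel is not the diagonal either. At $u=1$, the continuous function
$g(v)=v/(1+e^v)$ satisfies $g(0)=0$, $g(1)>0$ and $g(v)\to0$ as $v\to\infty$.
It therefore takes the value $g(1)/2$ both in $(0,1)$ and in $(1,\infty)$.
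No argument that recovers $(u,v)$ from the attention receiver can cover this
family.
\end{example}

\part{Two Training Results with Shorter Proofs}
\label{part:training}

\section{Training changes the receiver comparison}
\label{sec:prenorm}

\citet{rosario2026architecture} also realizes the change of profile by a
gradient step in a normalized interface. Let $d\ge3$ and $\varepsilon>0$, and
choose orthonormal $e_1,e_2\in\mathbf 1^\perp\subset\R^d$. On
$\mathbf 1^\perp$, LayerNorm with unit gain and zero shift is
$N(x)=x/\sqrt{\varepsilon+\|x\|^2/d}$. For $s\in\R$, put
\[
P_s(u,v)=\bigl(ue_1+(1-s)ve_2,\ sve_2\bigr),
\qquad
Q_\att(H)=\bigl(h_1,\ \tfrac12N(h_1)+\tfrac12N(h_2)\bigr),
\]
and keep $Q_\loc(H)=h_1$. The second component of $Q_\att$ is PreNorm
attention with zero scores and identity values.

\begin{theorem}[Training-induced receiver separation]
\label{thm:prenorm}
Every $P_s$ is injective. Moreover:
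\begin{enumerate}[label=(\roman*)]
\item For $s\ne1$, both $Q_\loc P_s$ and $Q_\att P_s$ are injective.
\item The map $Q_\loc P_1$ identifies exactly the inputs with equal $u$, and
$Q_\att P_1$ is injective.
\item Train $s$ on the input $(0,1)$ with loss
$\frac12(\langle h_2,e_2\rangle-1)^2$. One gradient step of size $1$ sends
$s=0$ to $s=1$, and so changes the number of effective architectures from one
to two.
\end{enumerate}
\end{theorem}

\begin{proof}
The tokens sum to $ue_1+ve_2$, so $P_s$ is injective. For $s\ne1$ the first
token determines $(u,v)$, which proves (i). For $s=1$ the first token is
$ue_1$, and the $e_2$-coordinate of the attention output is
\[
\frac{v}{2\sqrt{\varepsilon+v^2/d}}.
\]
Its derivative is $\frac\varepsilon2(\varepsilon+v^2/d)^{-3/2}>0$, so it
determines $v$. This proves (ii). The loss in (iii) equals $\frac12(s-1)^2$,
and the step is $s\mapsto s-(s-1)=1$.
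\end{proof}

The original proof of (ii) subtracts the normalized first token and invokes a
lemma on the injectivity of radial normalization. Reading one coordinate
replaces both steps; the other parts follow the original. The change in the
number of effective architectures needs only the pair from
Part~\ref{part:static}, since $N(0)=0\ne N(e_2)$.

\section{Effective dynamics of coupled learning}
\label{sec:flow}

The coupled model of \citet{rosario2026architecture} trains a producer angle
$s$ and a query coordinate $\alpha$ together. For a temperature $\tau>0$, its
loss is
\begin{equation}\label{eq:loss}
\mathcal L=(1-p)^2+p(1-c),
\qquad
c=\cos s,
\qquad
p=\frac1{1+e^{-2\alpha/\tau}}.
\end{equation}
Fix $\gamma_s,\gamma_\alpha>0$, put $a=4\gamma_\alpha/\tau^2$, and consider
the flow $\dot s=-\gamma_s\partial_s\mathcal L$,
$\dot\alpha=-\gamma_\alpha\partial_\alpha\mathcal L$. Its vector field is
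smooth and bounded, and the lines $\sin s=0$ are invariant. A solution
starting with $(c_0,p_0)\in(-1,1)\times(0,1)$ therefore exists for all time
and remains in that rectangle.

\begin{theorem}[Alignment and late-time allocation]
\label{thm:flow}
Every such solution satisfies
\begin{equation}\label{eq:flow}
\dot c=\gamma_sp(1-c^2),
\qquad
\dot p=ap^2(1-p)^2(1+c-2p).
\end{equation}
In the open rectangle, $\dot p$ vanishes exactly on $p=(1+c)/2$, while
$\dot c>0$, so there is no interior equilibrium. The nullclines $c=\pm1$ and
$p=0$ of $\dot c$ lie on the boundary. As $t\to\infty$, the state $(c,p)$
tends to $(1,1)$, the difference $1-c$ decays exponentially, and
\[
\boxed{
1-p(t)\sim\frac{\tau}{4\sqrt{\gamma_\alpha t}},
\qquad
\mathcal L(t)\sim\frac{\tau^2}{16\gamma_\alpha t}.}
\]
\end{theorem}

\begin{proof}
We have $\partial_s\mathcal L=p\sin s$, $\partial_p\mathcal L=2p-1-c$ and
$dp/d\alpha=2p(1-p)/\tau$. The chain rule gives \eqref{eq:flow}, from which
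the nullclines are read off.

Since $c$ increases, $\dot p>0$ whenever $p<(1+c_0)/2$. Hence
$p\ge m:=\min\{p_0,(1+c_0)/2\}>0$ at all times. With $\delta=1-c$, it follows
that $\dot\delta\le-\gamma_sm(1+c_0)\delta$, so $\delta$ decays exponentially.

Put $w=1/(1-p)>1$. Then $\dot w=ap^2(2/w-\delta)\le2a$, so $w$ grows at most
linearly and $w\delta\to0$. Multiplying by $2w$ gives
\begin{equation}\label{eq:identity}
\boxed{\frac{d}{dt}w^2=2ap^2(2-w\delta).}
\end{equation}
The right side is eventually at least $2am^2$, so $w\to\infty$ and $p\to1$.
The right side therefore tends to $4a$, and $w^2\sim4at$. This is the rate for
$1-p$. The rate for the loss follows from $\mathcal L=w^{-2}+p\delta$.
\end{proof}

The lower bound $m$, the exponential decay of $\delta$ and the variable
$(1-p)^{-2}$ all appear in the original proof. There, convergence of $p$ is
established first, by studying crossings of the moving nullcline, splitting
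into two cases and excluding a monotone limit below one. The estimate
$w\delta\to0$ does not depend on that convergence. Once it is proved first,
Equation~\eqref{eq:identity} yields both the limit and the rate, and the
crossing analysis can be dropped.

Gradient flows for jointly trained values and softmax scores are also studied
by \citet{varre2026polarizes}. Their value matrix is unconstrained, and under
squared loss the attention weights need not saturate. In the model
\eqref{eq:loss} the values have fixed norm, and the loss approaches zero only
as $p\to1$.

\section{Conclusion}

Injective-context nonconstancy rests on two observations. If the first token
determines the input, an attention output adds no distinction. If two inputs
share their first token and one attention state separates them, the receiver
profiles differ. The second observation requires no description of the induced
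kernels, no zero-value state and no recovery of the input. It therefore proves
the theorem for arbitrary attention scores and gives an exact criterion for
every two-token producer.

\end{document}
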